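# Learning from one graph by counting: short proofs and corrections of two transductive guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Detering, Galimberti, Kratsios, Livieri and Neuman use snowflake embeddings and Wasserstein concentration to bound the transductive generalization gap on one $k$-vertex graph with $N$ labelled samples. We replace these tools by Hoeffding's inequality and a union bound. Their deterministic theorem cannot be proved as stated, because it is false. We prove a sharp replacement of order $\sqrt{k/N}$. It yields their bound, with its original constants, for $k\le 92(\log_2N)^2$, and this range is optimal up to a constant factor. Their theorem for graph convolutional networks on random graphs holds for every fixed architecture precisely when its minimum-degree parameter is $o(k)$. This includes their Erdős–Rényi regime. Under that condition we prove it for all $N\ge4$, again with the original constants.

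## 1 Introduction

In transductive node prediction, a learner sees one graph, its node features and the labels of some vertices, and must predict the other labels. Graph convolutional networks (GCNs) [10] are a standard model for this task. The statistical question is how far the loss on the labelled vertices can be from the loss on the whole graph.

Detering et al. [6] give two answers. The first concerns Lipschitz learners on a deterministic graph, and the second concerns GCNs on a random graph. Apart from scale factors, both have the form $\min\{\log_2N,k\}/\sqrt N$. Their proofs embed the graph in a low-dimensional normed space and estimate a Wasserstein distance there.

Once the graph and features are fixed, however, the labelled vertices are independent draws from a $k$-point set. It is then enough to count subsets of vertices or, for GCNs, points in a net of weights.

### 1.1 Contributions

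We give short proofs of corrected forms of both theorems, together with counterexamples showing that the corrections are necessary. **We do not prove the statements of [6] in their full printed generality: in that generality both are false.** The error is confined to the branch $\log_2N/\sqrt N$. We recover and improve the branch $k/\sqrt N$.

### 1.2 Main results

**Informal theorem** (Theorems 3.1 and 3.2). *With probability at least $1-\delta$, and up to the scale of the loss, the generalization gap of any bounded class on a $k$-vertex graph is at most*
$$\sqrt{\frac{k+\ln(1/\delta)}{N}}.$$
*For Lipschitz learners and $k\le N$, the order $\sqrt{k/N}$ is attained on every connected graph. For GCNs with $P$ weights and $L$ layers, $k$ may be replaced by $P\ln(5L)\log_2N$.*

The only outside result used for the upper bounds is Hoeffding's inequality. No embedding, doubling estimate, transport inequality or lemma of [6] is needed.

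### 1.3 Related works and frameworks

**Embedding methods.** The approach of [6] develops that of [12]. The later paper [11] applies snowflake embeddings to a different model on directed graphs, whose results we do not assess. We know of no earlier alternative proof or correction of the theorems in [6].

**Finite alphabets.** Proposition 4.1 is a form of the classical Bretagnolle–Huber–Carol inequality [16, Appendix A.6]. Its proof by a union bound over subsets is also known [4, 17]. Xu and Mannor [18] used this inequality to prove generalization bounds, and Berend and Kontorovich [2] estimate the corresponding mean from both sides. Our first counterexample is the usual memorization example [15], sharpened by the fourth moment method [3].

**Counting parameters.** Covering a class through a Lipschitz parametrization is standard. Long and Sedghi [13] do this for convolutional networks, following [1]. Row-sum norms of graph filters appear in the GCN bounds of Esser et al. [7] and in the covering estimate of Chen et al. [5]. None of these techniques is new here. Our contribution is to show that they suffice for the setting of [6], and to locate where its statements fail.

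### 1.4 Organization

Section 2 fixes notation and Section 3 states the results. Section 4 records two tools, from which Sections 5 and 6 derive the theorems. Appendix A proves the counterexamples and the Erdős–Rényi application. Appendix B identifies the faulty step in [6], and Appendix C proves the two tools. The entire proof of the deterministic theorem consists of Section 5 and Appendix C.1.

## 2 Preliminaries

Throughout, $k\ge2$, $N\ge4$, $[k]=\{1,\dots,k\}$ and $\lambda=\log_2N\ge2$. We identify vectors in $\mathbb R^k$ with functions on $[k]$. For such a function $h$ and a measure $\mu$, write $\operatorname{osc}(h)=\max h-\min h$ and $\mu(h)=\sum_v\mu(v)h(v)$.

**Graphs.** Graphs are simple and undirected, with vertex set $[k]$, path metric $d_G$ and minimum degree $\deg_-(G)$. The normalized Laplacian is $\Delta_G=I-D_G^{-1/2}A_GD_G^{-1/2}$, where $A_G$ and $D_G$ are the adjacency and degree matrices. Deterministic graphs are assumed connected, since otherwise the bound in [6] is infinite.

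**Graph learners.** Let $E_{\rm in}\subset\mathbb R^{d_{\rm in}}$ and $E_{\rm out}\subset\mathbb R$ be bounded. The class $\mathcal F_{\mathtt B}$ consists of all $f:E_{\rm in}^k\to E_{\rm out}^k$ such that, for all $x,x',u,v$,
$$\|f(x)-f(x')\|_\infty\le\mathtt B\|x-x'\|_\infty,\qquad |f(x)_u-f(x)_v|\le\mathtt B\,d_G(u,v).$$

**GCNs.** We use the model of [6], with the last weight matrix bounded as it is in the proofs there.

**Definition 2.1.** An *architecture* consists of integers $L,t\ge1$, widths $d_0=d_{\rm in},d_1,\dots,d_L=1$, numbers $\beta_1,\dots,\beta_L>0$ and a $1$-Lipschitz map $\sigma:\mathbb R\to\mathbb R$, applied entrywise. For $W=(W_1,\dots,W_L)$ with $W_l\in\mathbb R^{d_l\times d_{l-1}}$, put
$$H_0=x,\qquad H_l=\sigma(W_lH_{l-1}\Delta_G^t)\quad(1\le l<L),\qquad f_W(G,x)=H_L=W_LH_{L-1}.$$
The weights form a space of dimension $P=\sum_ld_ld_{l-1}$, with norm $|W|=\max_l\|W_l\|_{\rm op}/\beta_l$. Let $\Theta$ be the set of $W$ with $|W|\le1$ whose networks take values in $E_{\rm out}^k$. Then $\mathcal F_{\rm GCN}=\{f_W:W\in\Theta\}$.

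**Concentration.** Let $Z$ be the average of $n$ independent random variables, each with values in an interval of length $a$. Hoeffding's inequality [9] states that, for $s>0$ and either sign,
$$\mathbb P\big(\pm(Z-\mathbb EZ)\ge s\big)\le e^{-2ns^2/a^2}.\tag{2.1}$$
McDiarmid [14] proved (2.1) for any function $Z$ of $n$ independent variables that changes by at most $a/n$ when one variable is changed. We use this extension only for a lower bound.

## 3 Setup and main results

### 3.1 Transductive learning setup

Fix a graph $G$, features $x\in E_{\rm in}^k$ and labels $y=f^\star(x)\in E_{\rm out}^k$. Let $V_1,\dots,V_N$ be independent vertices with law $\mu$, and let $\mu^N$ be their empirical measure. The loss $\ell:E_{\rm out}^2\to[0,\infty)$ satisfies, for some $\mathtt B_\ell>0$,
$$|\ell(a,b)-\ell(a',b')|\le\mathtt B_\ell\max\{|a-a'|,|b-b'|\}.\tag{3.1}$$
Put $h_f(v)=\ell(f(x)_v,y_v)^{1/2}$. The true and empirical risks of [6] are $\mu(h_f)$ and $\mu^N(h_f)$, so the quantity to be bounded is
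$$\operatorname{Gap}(\mathcal F)=\sup_{f\in\mathcal F}|\mu(h_f)-\mu^N(h_f)|.$$
For $\delta\in(0,1)$, the bounds printed in [6] are values of the function
$$\Phi(B,S)=\sqrt{\frac{2\mathtt B_\ell BS}{N}}\Big(\min\{4\lambda,\,48k\sqrt S\}+\sqrt{3\log_2(2/\delta)}\Big).$$
Its *linear branch* is the expression obtained by replacing the minimum with $48k\sqrt S$.

### 3.2 A guarantee on deterministic graphs

Let $\mathtt S=\operatorname{diam}(G)+\operatorname{diam}(E_{\rm out})$. For $f^\star\in\mathcal F_{\mathtt B}$, Theorem 3.1 of [6] asserts that $\operatorname{Gap}(\mathcal F_{\mathtt B})\le\Phi(\mathtt B,\mathtt S)$ with probability at least $1-\delta$. Here is the corrected statement.

**Theorem 3.1.** *Suppose that $y$ and all the vectors $f(x)$, $f\in\mathcal F$, have oscillation at most $\Gamma$. Then, with probability at least $1-\delta$,*
$$\operatorname{Gap}(\mathcal F)\le\sqrt{\frac{\mathtt B_\ell\Gamma\,\big(k\ln2+\ln(1/\delta)\big)}{2N}}.\tag{3.2}$$
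*If $\Gamma\le\mathtt B\mathtt S$, the right-hand side is*

1. *at most the linear branch of $\Phi(\mathtt B,\mathtt S)$, for all $k$ and $N$;*
2. *at most $\Phi(\mathtt B,\mathtt S)$, whenever $k\le92\lambda^2$.*

*All of this applies to $\mathcal F=\mathcal F_{\mathtt B}$ and $f^\star\in\mathcal F_{\mathtt B}$, with $\Gamma=\min\{\mathtt B\operatorname{diam}(G),\operatorname{diam}(E_{\rm out})\}$.*

*Proof.* See Section 5.

Up to constants, neither the rate nor the restriction on $k$ can be improved.

**Proposition 3.1.** *Let $G$ be connected and $\mu$ uniform. Take $E_{\rm out}=[0,1]$, $\mathtt B=1$, $f^\star=0$, $\ell(a,b)=|a-b|$ and $\mathtt B_\ell=2$. Put $m=\min\{k,N\}$. Then $\operatorname{Gap}(\mathcal F_1)\ge1-N/k$ for every sample, and*
$$\mathbb P\Big(\operatorname{Gap}(\mathcal F_1)\ge\tfrac1{16}\sqrt{m/N}\Big)\ge1-e^{-m/128}.$$
*If $\operatorname{diam}(G)\le2$ and $\delta=1/4$, the bound of [6, Theorem 3.1] therefore fails*

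1. *for every sample, when $N=2^{20}$ and $k\ge2^{21}$;*
2. *with probability greater than $0.99$, whenever $m\ge(320\lambda)^2$.*

*Proof.* See Appendix A.1.

For $N\ge2^{27}$, the last condition reduces to $k\ge(320\lambda)^2$.

**Application: GCNs on a fixed graph.** The constant $\mathtt B$ of [6, Corollary 3.1] is at least $\operatorname{diam}(E_{\rm out})$ by definition, and $\mathtt S\ge1$. Theorem 3.1 thus gives the following at once.

**Corollary 3.1.** *The class $\mathcal F_{\rm GCN}$ satisfies (3.2) with $\Gamma=\operatorname{diam}(E_{\rm out})$. The linear branch of [6, Corollary 3.1] always holds, and its full bound holds for $k\le92\lambda^2$.*

### 3.3 A guarantee under shared input randomness

Now the graph $\mathbf G=\mathbf G_k$ and the features $\mathbf X$ are random. Conditionally on them, the vertices are sampled and the risks are evaluated as in Section 3.1.

**Assumption 3.1 (Graphs).** There are numbers $c_k>0$ and nonempty sets $\mathcal U_k$ of graphs on $[k]$ with $\mathbb P(\mathbf G_k\in\mathcal U_k)\to1$. Each $G\in\mathcal U_k$ has $\operatorname{diam}(G)\le2$ and $\deg_-(G)\ge c_k$.

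Fix an architecture and $M\ge1/2$. The constant of [6, Theorem 3.2] is
$$\mathtt D=2M\sqrt{d_{\rm in}}\,\rho_k^{tL}\prod_{l=1}^L\beta_l,\qquad\text{where}\quad\rho_k=1+\sqrt{(k-1)/c_k}.$$

**Assumption 3.2 (Features and labels).** Almost surely, the entries of $\mathbf X$ lie in $[-M,M]$. The label vector $y$ is a measurable function of $(\mathbf G,\mathbf X)$, and $\operatorname{osc}(y)\le2\mathtt D$ when $\mathbf G\in\mathcal U_k$.

The label condition records a convention of [6, Section 6]. There the target has Lipschitz constant at most $\mathtt D$ and $\operatorname{diam}(E_{\rm out})\le\mathtt D$. Either property implies our condition.

For $\delta\in(0,1/2)$ and large $k$, Theorem 3.2 of [6] asserts that
$$\mathbb P\big(\operatorname{Gap}(\mathcal F_{\rm GCN})\le\Phi(\mathtt D,2+\mathtt D)\big)\ge1-2\delta.\tag{3.3}$$
To state our version, put
$$Q=P\ln(5L),\qquad R=M\sqrt{d_{\rm in}}+|\sigma(0)|\sum_{l=1}^{L-1}\frac{\sqrt{d_l}}{\beta_1\cdots\beta_l},\qquad\mathtt K=R\,\rho_k^{t(L-1)}\prod_{l=1}^L\beta_l.$$

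**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold, and let $\delta\in(0,1/2)$.*

1. *Suppose that $\mathbb P(\mathbf G\notin\mathcal U_k)\le\delta$ and $\mathtt K\le\mathtt D$; the latter is automatic if $\sigma(0)=0$. With probability at least $1-2\delta$,*
$$\operatorname{Gap}(\mathcal F_{\rm GCN})\le\sqrt{\frac{2\mathtt B_\ell\mathtt D}{N}}\left(\min\Big\{\sqrt{\tfrac12k\ln2},\ \sqrt{2Q\lambda}\Big\}+\sqrt{\tfrac12\ln(2/\delta)}\right).\tag{3.4}$$
*This always implies the linear branch of (3.3). It implies (3.3) itself if $Q\le8(2+\mathtt D)\lambda$.*

2. *If $c_k=o(k)$, then (3.3) holds for all $k\ge k_0$ and all $N\ge4$. The threshold $k_0$ depends only on $\delta$, $M$, the graph model and the architecture.*

*Proof.* See Section 6.

In particular, if $\sigma(0)=0$ and $N\ge2^{Q/16}$, then (3.3) holds for large $k$ in every admissible graph model.

**Application: Erdős–Rényi graphs.**

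**Corollary 3.2.** *Let $\mathbf G=\mathbf G(k,p)$, with $p=(C\ln k/k)^{1/2}$ and $C>2$, and take $c_k=(k-1)p/2$. Under Assumption 3.2, each fixed architecture satisfies (3.3) for all sufficiently large $k$ and all $N\ge4$.*

*Proof.* See Appendix A.2.

The qualifications in Theorem 3.2(2) are forced by one example.

**Proposition 3.2.** *Let $r\ge1$, let $N\ge4$ be a power of two with $N\ge2^{24}r^2\lambda^4$, and let $k\ge2N$. Take*
$$L=t=M=1,\qquad d_{\rm in}=2N,\qquad\beta_1=\frac1{r\sqrt{2N}},\qquad E_{\rm out}=[-1/r,1/r].$$
*Let $f^\star=0$, $\ell(a,b)=|a-b|$, $\mathtt B_\ell=2$ and $\delta=1/4$. There are deterministic features and a law $\mu$ such that $\operatorname{Gap}(\mathcal F_{\rm GCN})>\Phi(2,4)$ for every graph and every sample.*

*Proof.* See Appendix A.3.

**Remark 3.1.** In this example $\mathtt D=2\rho_k/r$. Since $\Phi$ increases in both arguments, (3.3) fails whenever $\rho_k\le r$. This has three consequences.

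- If $c_k$ is not $o(k)$, then $\rho_k\le r$ for some fixed $r$ and infinitely many $k$. A single architecture then violates (3.3) infinitely often, so the condition $c_k=o(k)$ is necessary.
- In Corollary 3.2 we have $\rho_k^2=O(\sqrt k)$. For large $k$ we may take $r=\rho_k$ and a power of two $N\in(k/4,k/2]$. Hence $k_0$ must depend on the architecture.
- The choice $r=2$ refutes the unrestricted form of [6, Corollary 3.1] on complete graphs, where its bound is $\Phi(1,2)$. It also refutes [6, Corollary 3.2] as printed. That statement replaces $\rho_k$ by $1+(c(k-1)/(k\ln k))^{1/2}$, which is eventually below $2$. This appears to be a misprint, and Corollary 3.2 above retains $\rho_k$.

## 4 Main technical tools

### 4.1 The tool for Theorem 3.1

**Proposition 4.1.** *With probability at least $1-\delta$, every $h:[k]\to\mathbb R$ satisfies*
$$|\mu(h)-\mu^N(h)|\le\operatorname{osc}(h)\sqrt{\frac{k\ln2+\ln(1/\delta)}{2N}}.$$

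*Proof.* See Appendix C.1.

### 4.2 The tool for Theorem 3.2

**Proposition 4.2.** *Suppose that $\deg_-(G)\ge c_k$, that $x$ has entries in $[-M,M]$, and that $|W|,|W'|\le1$. Then*
$$\|f_W(G,x)\|_\infty\le\mathtt K,\qquad\|f_W(G,x)-f_{W'}(G,x)\|_\infty\le L\mathtt K\,|W-W'|.$$

*Proof.* See Appendix C.2.

## 5 Proof of Theorem 3.1

By (3.1) and $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, every $h_f$ has oscillation at most $\sqrt{\mathtt B_\ell\Gamma}$. Proposition 4.1 now gives (3.2).

If $\Gamma\le\mathtt B\mathtt S$, the right-hand side of (3.2) is at most
$$\sqrt{\frac{2\mathtt B_\ell\mathtt B\mathtt S}{N}}\Big(\tfrac12\sqrt{k\ln2}+\tfrac12\sqrt{\ln(1/\delta)}\Big).$$
The second summand is at most $\sqrt{3\log_2(2/\delta)}$. The first is always at most $48k\sqrt{\mathtt S}$. It is also at most $4\lambda$ when $k\le92\lambda^2$, because $92\ln2<64$. The stated value of $\Gamma$ for $\mathcal F_{\mathtt B}$ follows from the definition of that class. ∎

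## 6 Proof of Theorem 3.2

The risks are continuous in $W$. The gap is therefore a supremum over a countable dense subset of $\Theta$, and is measurable.

**Part 1.** Condition on $(\mathbf G,\mathbf X)=(G,x)$ with $G\in\mathcal U_k$. It suffices to prove (3.4) with conditional probability at least $1-\delta$. The two entries of its minimum are deterministic, so we may prove each bound separately and use the smaller.

Write $h_W$ for $h_{f_W}$ and put $\omega=\sqrt{2\mathtt B_\ell\mathtt D}$. By Proposition 4.2 and Assumption 3.2, the predictions and labels have oscillation at most $2\mathtt D$. Thus $\operatorname{osc}(h_W)\le\omega$, and Proposition 4.1 gives the first bound.

For the second, let $\eta=1/(2LN)$ and take a maximal set $\Theta_0\subset\Theta$ whose points are more than $\eta$ apart. The balls of radius $\eta/2$ about these points are disjoint and lie in the ball of radius $1+\eta/2$. Comparing volumes, and using $N\le4^{\lambda-1}$, we get
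$$\#\Theta_0\le(1+4LN)^P\le(5LN)^P\le(5L)^{\lambda P}=e^{Q\lambda}.$$
By maximality, each $W\in\Theta$ is within $\eta$ of some $W'\in\Theta_0$. Proposition 4.2 then gives
$$\|h_W-h_{W'}\|_\infty\le\sqrt{\mathtt B_\ell L\mathtt K\eta}\le\frac{\omega}{2\sqrt N}.$$
Apply (2.1), with both signs, to $\mu^N(h_{W'})$ for each $W'\in\Theta_0$. With probability at least $1-\delta$,
$$\operatorname{Gap}(\mathcal F_{\rm GCN})\le\frac{\omega}{\sqrt N}\left(1+\sqrt{\frac{Q\lambda+\ln(2/\delta)}2}\right).$$
Since $Q\lambda\ge2$, we have $1+\sqrt{Q\lambda/2}\le\sqrt{2Q\lambda}$. This proves (3.4).

To compare (3.4) with $\Phi(\mathtt D,2+\mathtt D)$, divide both by $\omega/\sqrt N$. The confidence term of (3.4) is the smaller one, and $\sqrt{\frac12k\ln2}\le48k(2+\mathtt D)$. Finally, $\sqrt{2Q\lambda}\le4\lambda\sqrt{2+\mathtt D}$ exactly when $Q\le8(2+\mathtt D)\lambda$.

**Part 2.** If $c_k=o(k)$, then $\rho_k\to\infty$. Hence
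$$\mathtt D\to\infty,\qquad\frac{\mathtt K}{\mathtt D}=\frac{R}{2M\sqrt{d_{\rm in}}\,\rho_k^t}\to0.$$
For all large $k$ we therefore have $\mathbb P(\mathbf G\notin\mathcal U_k)\le\delta$, $\mathtt K\le\mathtt D$ and $Q\le16(2+\mathtt D)$. As $\lambda\ge2$, Part 1 gives (3.3) for every $N\ge4$. ∎

# Appendix

## A Proofs of secondary results

### A.1 Proof of Proposition 3.1

For $J\subset[k]$, the constant map $f\equiv\mathbf 1_J$ belongs to $\mathcal F_1$, because distinct vertices are at distance at least $1$. It has $h_f=\mathbf 1_J$. Therefore
$$\operatorname{Gap}(\mathcal F_1)\ge T:=\max_{J\subset[k]}\big(\mu(J)-\mu^N(J)\big)=\tfrac12\sum_v|\mu(v)-\mu^N(v)|.$$
Taking $J$ to be the set of unsampled vertices gives $T\ge1-N/k$.

Next, $\mathbb ET=\frac{k}{2N}\mathbb E|Z|$, where $Z$ is a centred $\mathrm{Bin}(N,1/k)$ variable. Its variance is $s^2=\frac Nk(1-\frac1k)$, and expanding the fourth power gives $\mathbb EZ^4\le s^2+3s^4$. Hölder's inequality gives $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$, so $\mathbb E|Z|\ge s^2/\sqrt{1+3s^2}$. Since $1+3N/k\le4N/m$,
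$$\mathbb ET\ge\frac{1-1/k}{2\sqrt{1+3N/k}}\ge\frac18\sqrt{\frac mN}.$$
Changing one sample changes $T$ by at most $1/N$. McDiarmid's inequality thus gives $T\ge\frac1{16}\sqrt{m/N}$ with probability at least $1-e^{-m/128}$.

If $\operatorname{diam}(G)\le2$ and $\delta=1/4$, then $\mathtt S\le3$ and
$$\Phi(1,\mathtt S)\le\sqrt{12/N}\,(4\lambda+3)<20\lambda/\sqrt N.$$
In case 1 this is below $0.4$, whereas $T\ge1/2$. In case 2 it is below $\frac1{16}\sqrt{m/N}$, and $e^{-m/128}<0.01$. ∎

### A.2 Proof of Corollary 3.2

We verify Assumption 3.1 by the usual union bounds, as is also done in [6]. Two given vertices have no common neighbour with probability $(1-p^2)^{k-2}\le k^{-C(k-2)/k}$. By (2.1), a given vertex has degree below $(k-1)p/2$ with probability at most $e^{-(k-1)p^2/2}$. Hence
$$\mathbb P\big(\operatorname{diam}(\mathbf G)>2\ \text{ or }\ \deg_-(\mathbf G)<c_k\big)\le k^{2-C(k-2)/k}+k^{1-C(k-1)/(2k)}.$$
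This tends to zero because $C>2$. Since $c_k=o(k)$, Theorem 3.2(2) applies. ∎

### A.3 Proof of Proposition 3.2

Put $d=2N$. As $d$ is a power of two, there are orthogonal vectors $u_1,\dots,u_d\in\{-1,1\}^d$, namely the columns of a tensor power of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Give vertex $v\le d$ the feature $u_v$, and give the other vertices the feature $0$. Let $\mu$ be uniform on $[d]$.

The networks are the maps $v\mapsto\langle w,x_v\rangle$ with $\|w\|_2\le\beta_1$. On features in $[-1,1]^d$, all of them take values in $E_{\rm out}$. Given the sample, choose a set $J\subset[d]$ of $N$ unsampled vertices, and put
$$w=\frac1{rd\sqrt N}\sum_{v\in J}u_v.$$
Then $\|w\|_2=\beta_1$ and $\langle w,u_v\rangle=\mathbf 1_J(v)/(r\sqrt N)$. This network has empirical risk $0$ and true risk $\frac12r^{-1/2}N^{-1/4}$. The hypothesis on $N$ gives
$$\tfrac12r^{-1/2}N^{-1/4}\ge\frac{32\lambda}{\sqrt N}>\sqrt{\frac{32}{N}}\,(4\lambda+3)\ge\Phi(2,4).\qquad∎$$

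## B An obstruction to the planar embedding

The logarithmic branch in [6] comes from case 3 of its Lemma B.1. That case asserts that the square-root metric of every finite connected graph embeds in $(\mathbb R^2,\ell^\infty)$ with distortion less than $2$.

This fails for the complete graph on five vertices. After rescaling, such an embedding would give five points with all mutual distances in $[1,2)$. They would lie in an axis-parallel square of side less than $2$. Two would lie in the same quarter of that square, at distance less than $1$, a contradiction.

The assertion arises from applying a dimension estimate of the form $\eta^{-C\log_2\mathtt M}$, attributed to [8], with $\eta$ close to $1$. Here $\mathtt M$ is the doubling constant and $1+\eta$ the distortion. The example shows that the estimate cannot be used literally in that range.

## C Proofs of main technical tools

### C.1 Proof of Proposition 4.1

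Let $\varepsilon=\sqrt{(k\ln2+\ln(1/\delta))/(2N)}$. By (2.1) and a union bound, with probability at least $1-2^ke^{-2N\varepsilon^2}=1-\delta$, every $J\subset[k]$ satisfies $\mu(J)-\mu^N(J)\le\varepsilon$. Passing to complements gives $|\mu(J)-\mu^N(J)|\le\varepsilon$. On this event, every $h$ satisfies
$$|\mu(h)-\mu^N(h)|=\left|\int_{\min h}^{\max h}(\mu-\mu^N)(\{h>s\})\,ds\right|\le\varepsilon\operatorname{osc}(h).\qquad∎$$

### C.2 Proof of Proposition 4.2

Let $\|H\|_*$ be the largest Euclidean norm of a column of $H$. For every vertex $v$,
$$\sum_u|[\Delta_G]_{uv}|=1+\sum_{u\sim v}\frac1{\sqrt{\deg(u)\deg(v)}}\le1+\sqrt{\frac{\deg(v)}{c_k}}\le\rho_k.$$
Thus $\|H\Delta_G\|_*\le\rho_k\|H\|_*$. Also $\|W_lH\|_*\le\|W_l\|_{\rm op}\|H\|_*$.

Set $b_0=1$, $b_l=\rho_k^t\beta_lb_{l-1}$ for $1\le l<L$, and $b_L=\beta_Lb_{L-1}$, so that $\mathtt K=Rb_L$. Since $|\sigma(a)|\le|a|+|\sigma(0)|$ and $b_l\ge\beta_1\cdots\beta_l$,
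$$\frac{\|H_l\|_*}{b_l}\le\frac{\|H_{l-1}\|_*}{b_{l-1}}+\frac{|\sigma(0)|\sqrt{d_l}}{\beta_1\cdots\beta_l},$$
where the last term is absent for $l=L$. Starting from $\|H_0\|_*\le M\sqrt{d_{\rm in}}$, we obtain $\|H_l\|_*\le Rb_l$ for all $l$. The case $l=L$ is the first assertion.

Let $H_l'$ be the layers for $W'$. We have
$$W_lH_{l-1}-W_l'H_{l-1}'=(W_l-W_l')H_{l-1}+W_l'(H_{l-1}-H_{l-1}').$$
Since $\sigma$ is $1$-Lipschitz, it follows that, for $1\le l\le L$,
$$\frac{\|H_l-H_l'\|_*}{b_l}\le R\,|W-W'|+\frac{\|H_{l-1}-H_{l-1}'\|_*}{b_{l-1}}.$$
Summing over $l$ and using $H_0=H_0'$ proves the second assertion. ∎
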